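# Lift Thresholds for Nonlinear Controllability of Drag-Free Hexacopters Subject to Rotor Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak the rotors of a damaged multirotor can be before controllability is lost. We use the drag-free rigid-body model with parallel rotors and moments of inertia $J_x\le J_y<J_z$. The standard hexacopter with one failed rotor is shown to be globally controllable if and only if the maximum lift of each rotor exceeds a threshold. The threshold is $1/4$ of the weight if $J_x=J_y$. It lies strictly between $1/5$ and $1/4$ if $J_x<J_y$, so a vehicle that cannot hover at rest may still be controllable. When $J_x<J_y$ and the torque-to-lift ratio is sufficiently small, we find the threshold in closed form for two of the six failures, and its excess over $1/5$ up to a constant factor for the other four. The closed form comes from proving that a steady spin gives the largest mean lift among all maneuvers. If yaw is given up, the threshold for bringing the remaining states to zero is exactly $1/5$.

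## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi,\ v$ | position and velocity, with $\xi_3$ the altitude |
| $R,\ \omega=(p,q,r)$ | attitude matrix and body angular velocity |
| $J=\mathrm{diag}(J_x,J_y,J_z)$ | inertia matrix |
| $\ell=J\omega$ | body angular momentum |
| $T,\ \tau=(L,M,N)$ | total thrust and body torque |
| $m_ag$ | weight |
| $f_i,\ K$ | lift of rotor $i$ and its maximum |
| $d,\ k_\mu$ | arm length and ratio of reactive torque to lift |
| $n,\ n_+,\ n_-$ | numbers of working rotors, in total and of each sense |

## I. Introduction

The rotors of a multirotor must be sized for the failures it is expected to survive. It is therefore useful to know the lift below which no controller can succeed.

Du, Quan and Cai [1] studied this question for the PNPNPN hexacopter, whose rotors turn in alternating senses. They proved that its linearization at hover is uncontrollable after one failure. With yaw removed and pseudo-inverse allocation, the linearization is controllable exactly when $K>\frac5{18}m_ag$. The linear test was extended to general layouts in [2]. Static hovering after a failure, and airframes that preserve it, are treated in [3]–[5]. Local nonlinear attitude controllability is treated in [6]. All these analyses start from an equilibrium. The damaged hexacopter has no equilibrium when $K<m_ag/4$, because a zero yaw torque limits its thrust to $4K$.

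A vehicle without an equilibrium may still fly while rotating. Mueller and D'Andrea [7] developed relaxed hover solutions, which have constant lifts and constant angular velocity. Such solutions have been optimized for power [7], [8] and for yaw rate under lift constraints [9]. An optimization over steady spins, however, does not exclude a better unsteady maneuver. Nor does it decide whether the vehicle can be steered between arbitrary states.

This paper treats both questions for the drag-free model with $J_x\le J_y<J_z$. Its contributions, which to our knowledge are new, are:

1. The exact lift threshold when $J_x=J_y$, for every layout with a working rotor off the yaw axis (Theorem 2).
2. A lower bound over all maneuvers when $J_x<J_y$ and $k_\mu$ is small, for layouts unbalanced both in yaw and in roll or pitch. Under a sign condition it is attained by a relaxed hover (Theorem 3).
3. The resulting thresholds for the hexacopter of [1], which fall below $m_ag/4$ exactly when $J_x<J_y$ (Theorem 4).
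4. The replacement of $5/18$ by the optimal constant $1/5$ for steering the non-yaw states of this hexacopter to zero (Theorem 5).

## II. Problem Formulation

### A. Multirotor Model

The translational and attitude dynamics are

$$\dot\xi=v,\qquad m_a\dot v=TRe_3-m_ag\,e_3, \tag{1}$$

$$\dot R=R[\omega]_\times,\qquad J\dot\omega=J\omega\times\omega+\tau, \tag{2}$$

where $R\in SO(3)$. **Throughout, $0<J_x\le J_y<J_z$**, as for the prototype in [1].

### B. Control Constraint

Failed rotors are deleted. The working rotors have measurable lifts $f_i(t)\in[0,K]$ and produce

$$T=\sum_i f_i,\qquad \tau=\sum_i f_ia_i,\qquad a_i=(b_i,\sigma_ik_\mu),$$

with $b_i\in\mathbb R^2$, $\sigma_i=\pm1$ and $k_\mu>0$. For the hexacopter of [1],

$$b_i=d(-\sin\theta_i,\cos\theta_i),\qquad \theta_i=(i-1)\pi/3,\qquad \sigma_i=(-1)^i. \tag{3}$$

We write $\tau_*=(L_*,M_*,N_*)=\sum_i a_i$, summed over the working rotors. Thus $N_*=(n_+-n_-)k_\mu$. If rotor $j$ of the hexacopter fails, then $\tau_*=-a_j$.

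### C. Objective

The vehicle is *controllable* if every state of (1)–(2) can be steered to every other state in finite time. It is *recoverable* if every state can be steered in finite time to

$$\xi=v=0,\qquad Re_3=e_3,\qquad p=q=0,$$

with the yaw angle and yaw rate left free. We seek the values of $K$ for which these properties hold.

**Remark 1.** As in the controllability analysis of [1], there are no state constraints, and in particular no ground. Aerodynamic damping and rotor dynamics are omitted. The results concern the existence of open-loop controls, and several constructions use fast spins.

## III. Controllability of the Multirotor Subject to Rotor Failures

### A. Preliminaries

If $(R,\omega,f)$ solves (2), then so do

$$(QR,\omega,f),\qquad \big(R(ct),c\,\omega(ct),c^2f(ct)\big),\qquad \big(R(-t),-\omega(-t),f(-t)\big) \tag{4}$$

for constant $Q\in SO(3)$ and $c>0$. We call these operations rotation, scaling and reversal.

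A *loop* is an admissible solution of (2) that starts and ends at $(I,0)$. Let $\langle\cdot\rangle$ denote the time average, and define

$$\Lambda=\frac1K\sup_{\text{loops}}\big|\langle TRe_3\rangle\big|\le n .$$

By scaling, neither $\Lambda$ nor the controllability of (2) depends on $K$.

**Lemma 1.** The attitude system (2) is controllable in each of the following cases:

- (i) $J_x=J_y$, $n_+,n_-\ge1$, and some $b_i\ne0$;
- (ii) the vehicle is the hexacopter (3) with one failed rotor.

*Proof.* Case (ii) is an instance of Crouch's two-torque result [10]. Appendix A proves both cases under the present input bounds. $\square$

**Lemma 2.** Suppose that (2) is controllable.

- (i) The points of any compact set of attitude states can be reached from $(I,0)$, and steered to $(I,0)$, in uniformly bounded time.
- (ii) Let $(\gamma,\omega,f)$ be an admissible periodic solution of $\dot\gamma=\gamma\times\omega$ and $J\dot\omega=J\omega\times\omega+\tau$, with $|\gamma|=1$. Then $K\Lambda\ge\langle T\gamma_3\rangle$.

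*Proof.* (i) The sets reachable from $(I,0)$ at integer times are compact, since the controls enter affinely from a compact convex set and $|\ell|$ grows at most linearly. They cover the state space, so one of them has an interior point by Baire's theorem. A control that steers this point to a given state carries a neighborhood of it onto a neighborhood of that state. Compactness and reversal give the claim.

(ii) Choose $R(0)$ with $R(0)^Te_3=\gamma(0)$. Then $R^Te_3=\gamma$ at all times, so the vertical thrust is $T\gamma_3$. Follow this solution for many periods, and join both ends to $(I,0)$ in bounded time by (i). $\square$

**Lemma 3.** Suppose that (2) is controllable. If $K\Lambda>m_ag$, then any $(\xi^0,v^0)$ can be steered to any $(\xi^1,v^1)$ by a loop of duration

$$O\big(1+|v^0|+|v^1|+|\xi^1-\xi^0|^{1/2}\big).$$

If only $\Lambda>0$ is assumed, the same statement holds for the horizontal components of $\xi$ and $v$.

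*Proof.* See Appendix B. $\square$

**Theorem 1.** The vehicle is controllable if and only if (2) is controllable and $K\Lambda>m_ag$.

*Proof.* A loop of duration $t$ that changes $v$ from $0$ to $e_3$ has $\int TRe_3=m_a(gt+1)e_3$. This gives necessity. For sufficiency, choose attitude maneuvers from the initial state to $(I,0)$ and from $(I,0)$ to the target. Between them, insert a loop from Lemma 3 to match position and velocity. $\square$

### B. Equal Roll and Pitch Inertias

**Lemma 4.** If (2) is controllable, then $\Lambda\ge2\min(n_+,n_-)$.

*Proof.* We may assume $n_\pm\ge1$. Choose lifts in $(0,K)$ with $N=0$ and with $T$ as close to $2K\min(n_+,n_-)$ as desired. Add a small number $s$ to one lift $f_i$. For large $r$, put

$$p=-\frac{M}{(J_z-J_x)r},\qquad q=\frac{L}{(J_z-J_y)r}.$$

This $\omega$ is a constant solution exactly when $\sigma_ik_\mu s=(J_y-J_x)pq$. The right side is continuous in $s$ and is $O(r^{-2})$, so there is a solution $s=O(r^{-2})$. Apply Lemma 2(ii) with $\gamma=\omega/|\omega|$, and let $r\to\infty$. $\square$

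**Theorem 2.** Let $J_x=J_y$, and let some $b_i\neq0$. The vehicle is controllable if and only if

$$2\min(n_+,n_-)\,K>m_ag .$$

*Proof.* Here $J_z\dot r=N$, so $\langle N\rangle=0$ on every loop. The two senses of rotation therefore contribute equally to $\langle T\rangle$, which gives $\Lambda\le2\min(n_+,n_-)$. Now use Lemmas 1 and 4 and Theorem 1. $\square$

**Remark 2.** The rotor positions do not enter this threshold. Only the numbers of surviving rotors of the two senses matter.

### C. Unequal Roll and Pitch Inertias

When $J_x<J_y$, the term $(J_y-J_x)pq$ can balance a yaw torque, and the preceding upper bound on $\Lambda$ is no longer available. The following theorem replaces it.

**Theorem 3.** Fix $J_x<J_y<J_z$ and a layout $(b_i,\sigma_i)$ with $n_+\ne n_-$ and $(L_*,M_*)\ne0$. There are $k_0,c>0$ such that the following holds for $0<k_\mu<k_0$.

(i) If $L_*M_*N_*<0$, then

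$$\Lambda\le n\left[1+\frac{N_*^2}{(J_y-J_x)^2}\left(\frac{(J_z-J_y)^2}{L_*^2}+\frac{(J_z-J_x)^2}{M_*^2}\right)\right]^{-1/2}, \tag{5}$$

with equality whenever (2) is controllable.

(ii) If $L_*M_*N_*\ge0$, then $\Lambda\le n-ck_\mu$.

*Proof.* The right side of (5) is the vertical thrust, in units of $K$, of a steady spin with all rotors at full lift. Appendix C shows that any departure from this spin loses more than it gains, and it derives (ii) from the same estimates. $\square$

### D. The Hexacopter Subject to One Rotor Failure

**Theorem 4.** Let rotor $j$ of the hexacopter (3) fail. The vehicle is controllable if and only if $K>K^*:=m_ag/\Lambda$. The threshold has the following properties.

(i) If $J_x=J_y$, then $K^*=m_ag/4$.

(ii) If $J_x<J_y$, then $m_ag/5<K^*<m_ag/4$.

(iii) Fix $d$ and $J$ with $J_x<J_y$. There are $c,C>0$ such that, for all sufficiently small $k_\mu$,

$$K^*=\frac{m_ag}{5}\sqrt{1+\frac{4k_\mu^2}{3d^2}\cdot\frac{(J_z-J_y)^2+3(J_z-J_x)^2}{(J_y-J_x)^2}}\qquad(j=5,6), \tag{6}$$

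$$ck_\mu\le \frac{K^*}{m_ag}-\frac15\le Ck_\mu\qquad(j=1,2,3,4). \tag{7}$$

*Proof.* The first statement follows from Lemmas 1 and 4 and Theorem 1. Part (i) follows from Theorem 2.

By (3), $L_*M_*N_*$ is negative for $j=5,6$, zero for $j=1,4$, and positive for $j=2,3$. Theorem 3 therefore gives (6) and the left inequality of (7).

Since $\frac{d}{dt}(R\ell)=R\tau$, every loop has $\langle R\tau\rangle=0$. Hence, for every real $\lambda$,

$$K\Lambda\le\max_f|Te_3+\lambda\tau|.$$

The maximum occurs at a vertex of $[0,K]^5$. Take $\lambda$ small with $\lambda N_*<0$. The full-lift vertex then gives less than $5K$, and the others give at most $4K+O(|\lambda|)$. Thus $K^*>m_ag/5$.

The upper bounds in (ii) and (7) come from the maneuvers in Appendix E. $\square$

**Remark 3.** Theorem 4 is consistent with the uncontrollability result of [1], which concerns the linearization. For $K^*<K<m_ag/4$, the hexacopter can reach every state although it has no equilibrium. Also, the excess of $K^*$ over $m_ag/5$ has order $k_\mu^2$ for two failures and order $k_\mu$ for the other four.

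## IV. Degraded Control Without Yaw

If the yaw rate may be left nonzero, the vehicle does not have to shed the angular momentum that it gains. Its whole installed lift then becomes usable.

**Theorem 5.** Suppose that (2) is controllable and $n_+,n_-\ge1$. The vehicle is recoverable if and only if $nK>m_ag$. In particular, the hexacopter (3) with one failed rotor is recoverable if and only if

$$K>\tfrac15m_ag .$$

*Proof.* If $nK\le m_ag$, then $\dot v_3\le0$, so a descent cannot be stopped. Sufficiency is proved in Appendix F. $\square$

**Remark 4.** The gain is paid for in yaw rate. For the damaged hexacopter, $T\le4K-\sigma_jN/k_\mu$. Suppose that $J_x=J_y$ and $K<m_ag/4$. Then a maneuver of duration $t$ with no net decrease of $v_3$ changes $r$ by at least $k_\mu(m_ag-4K)t/J_z$.

## V. Numerical Example

The prototype in [1] has $m_a=1.535$ kg, $d=0.275$ m, $k_\mu=0.1$ m and $J=\mathrm{diag}(0.0411,0.0478,0.0599)$ kg·m².

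Let rotor 5 fail, and take $f_1=f_2=f_3=f_6=K$ and $f_4=0.2K$. Then $T=4.2K$ and $\tau\approx(-0.2382,\,0.3575,\,0.02)K$. The equation $\omega\times J\omega=\tau$ has a solution with $p/r\approx-0.152$ and $q/r\approx-0.157$. Its vertical thrust is about $4.103K$.

By Lemma 2 and Theorem 4, the prototype is controllable at $K=0.244\,m_ag$, where static hover is impossible. This steady motion has a tilt of about $12^\circ$ and $r\approx21$ rad/s. Formula (6) does not apply here, because this $k_\mu$ is too large.

## VI. Conclusions

For the drag-free model with $J_x\le J_y<J_z$, the constant $5/18$ of [1] can be lowered to $1/5$, and no further, for recovery without yaw. Full controllability has threshold $1/4$ when $J_x=J_y$, and a threshold strictly between $1/5$ and $1/4$ otherwise. In the latter case and for small $k_\mu$, the threshold is exact for two failures, and its excess over $1/5$ is known up to a constant factor for the rest. We have not computed $k_0$. The exact threshold in the remaining cases and the effect of drag are left open.

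## VII. Appendix

Symbols introduced in a subsection are local to it.

### A. Proof of Lemma 1

Let $S$ be the set of $Q$ such that $(I,0)$ can be steered to $(Q,0)$. By (4), $S$ is a group, and it suffices to prove that every $\omega$ can be steered to $0$ and that $S=SO(3)$. Recall that the rotations about two distinct axes generate $SO(3)$.

**Case (i).** Use one rotor of each sense, with $b_+$ and $b_-$ not both zero. Identify $\mathbb R^2$ with $\mathbb C$, and put $z=p+\mathrm iq$ and $\lambda=(J_z-J_x)/J_x$. Then

$$\dot z=\mathrm i\lambda rz+(f_+b_++f_-b_-)/J_x,\qquad J_z\dot r=k_\mu(f_+-f_-).$$

Every $\omega$ can be steered to the plane $r=1$, and can be reached from it. Starting in that plane, we can return to it with any small prescribed increment of $z$:

- If $b_++b_-\ne0$, let $f_+=f_-$ be $K/2$ plus a small sinusoid of frequency $\lambda$, for one period.
- If $b_+=-b_-$, use the time $s=\int r\,dt$. Then $dz/ds=\mathrm i\lambda z+c\,dr/ds$ with $c\neq0$. Let $dr/ds$ be a small sinusoid of frequency $\lambda$, for one period.

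The available increments do not depend on $z$. Hence any $\omega$ can be steered to any other.

Suppose that $(R,\omega)$ is reachable from $(I,0)$ and that free motion takes it to $(ZR,\omega)$. Applying the same stopping control to both states shows that $Z\in S$. Taking $\omega=e_3$, we find that $S$ contains all rotations about one axis.

For $z\ne0$ and $r\neq0$, the free motion of $\omega$ has period $2\pi/(\lambda|r|)$. The corresponding $Z$ is the rotation about $R\ell$ through the angle $2\pi|\ell|/(J_x\lambda|r|)$. Choose $\omega$ so that this angle is not in $\pi\mathbb Z$ and $\ell\times a_+\neq0$. A short pulse of rotor $+$ changes the direction of $R\ell$ and keeps the angle outside $\pi\mathbb Z$. At least one of the two resulting rotations moves the first axis. By conjugation, $S$ contains all rotations about a second axis.

**Case (ii).** Since $a_{i+3}=-a_i$, the two intact opposite pairs supply every small torque in

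$$\Pi=\operatorname{span}(a_{j-1},a_{j+1}).$$

The unit normal $w$ of $\Pi$ is parallel to $(2b_j/d^2,\sigma_j/k_\mu)$. Thus $w_2w_3\ne0$, and $w$ is not an eigenvector of $J$.

Write $\ell=y+zw$ with $y\in\Pi$, and apply $\tau=-cy$ with $c>0$ small. Then $\frac{d}{dt}|\ell|^2=-2c|y|^2$. The only invariant subset of $\{y=0\}$ is the origin, because $w\times J^{-1}w\neq0$. By LaSalle's principle, $\ell\to0$.

Diagonalize the form $y\cdot J^{-1}y$ on $\Pi$ in an orthonormal basis $u_1,u_2$. Its two eigenvalues differ. Indeed, its Rayleigh quotient is below $1/J_y$ at $(0,w_3,-w_2)$, and is at least $1/J_y$ where $y_3=0$. It follows that

$$B(y):=w\cdot(y\times J^{-1}y)$$

is a nonzero multiple of $(y\cdot u_1)(y\cdot u_2)$.

While $\ell$ is small, $y$ can follow any $C^1$-small path, and

$$\dot z=B(y)+z\,w\cdot(y\times J^{-1}w).$$

First steer $y$ to zero. Then take $y=\varepsilon\sin(\pi t)(u_1\pm u_2)$ on $[0,1]$, with the sign chosen so that $B(y)$ opposes $z(0)$. For some $c'>0$,

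$$z(1)=(1+O(\varepsilon))z(0)-\operatorname{sgn}z(0)\,(c'+O(\varepsilon))\varepsilon^2.$$

If $z(0)$ is small, this vanishes for some small $\varepsilon$. So $\omega$ reaches zero.

Finally, the motion $\omega=\dot\varphi J^{-1}u_i$ requires the torque $\ddot\varphi u_i-\dot\varphi^2u_i\times J^{-1}u_i$. This lies in $\Pi$ because $B(u_i)=0$. Slow rest-to-rest rotations about both axes $J^{-1}u_i$ are therefore admissible, and $S=SO(3)$. These are decoupled motions in the sense of [11]. $\square$

### B. Proof of Lemma 3

Take a loop of duration $t_0$ with $u_0=m_a^{-1}\int TRe_3\,dt\neq0$. Choose rotations $Q_1,Q_2,Q_3$ so that the vectors $u_i=Q_iu_0$ are linearly independent and $u_1+u_2+u_3=se_3$. The number $s$ can be arbitrarily close to $3|u_0|$. Fix $c_0\in(0,1)$ and $t_1>t_0/c_0$.

For an integer $\nu$ and numbers $c_1,c_2,c_3$ near $c_0$, form a new loop as follows. For $i=1,2,3$, move to $(Q_i,0)$ by a fixed maneuver. There, run $\nu$ copies of the original loop, rotated by $Q_i$ and scaled by $c_i$. Then wait with $f=0$ until the copies and the wait have lasted $\nu t_1$. After the third stage, return to $(I,0)$ by a fixed maneuver.

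The duration $D$ does not depend on the $c_i$. The velocity increment is

$$\nu\sum_{i=1}^3(c_i-c_0)u_i+\nu(c_0s-3gt_1)e_3+\bar u,$$

where $\bar u$ is independent of $\nu$ and the $c_i$.

The middle term has no horizontal part. If $K\Lambda>m_ag$, we can remove it entirely: arrange that $c_0^2s>3gt_0$, and take $t_1=c_0s/(3g)$.

Fix a large $\nu$. On the components under consideration, we obtain for some $\rho>0$ a family of loops acting by

$$(\xi,v)\mapsto(\xi+Dv+F(u),\ v+u),\qquad |u|\le\rho,$$

with $F$ continuous.

Apply $\mu$ of these loops with $u=\alpha$, followed by $\mu$ with $u=\beta:=(v^1-v^0)/\mu-\alpha$. The final velocity is $v^1$. The final position is $\xi^1$ exactly when

$$\alpha=\frac{\xi^1-\xi^0-2\mu Dv^0-\frac12D(\mu-1)(v^1-v^0)-\mu\big(F(\alpha)+F(\beta)\big)}{D\mu^2}.$$

Let $\mu\ge C(1+|v^0|+|v^1|+|\xi^1-\xi^0|^{1/2})$ with $C$ large. Then $|\beta|\le\rho$ on the ball $|\alpha|\le\rho/2$, and the right side maps this ball continuously into itself. Brouwer's theorem gives a solution. $\square$

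### C. Proof of Theorem 3

We use the standard device of bounding a time average by adding total derivatives; see, for example, [12]. Normalize $K=1$. All implied constants depend only on $J$ and the layout. They are independent of the loop and of small $k_\mu$.

*Step 1: The reference motion.* In case (i), let $\zeta$ be the unit vector in the direction of

$$\left(\frac{N_*(J_z-J_y)}{L_*(J_y-J_x)},\ -\frac{N_*(J_z-J_x)}{M_*(J_y-J_x)},\ 1\right).$$

Direct substitution gives

$$\zeta\times J\zeta=\beta\tau_*,\qquad \beta=-\zeta_3^2\,\frac{N_*(J_z-J_x)(J_z-J_y)}{L_*M_*(J_y-J_x)}>0 .$$

Thus $\omega=\zeta/\sqrt\beta$, $\gamma=\zeta$, $f_i=1$ is a constant solution. If (2) is controllable, Lemma 2 gives $\Lambda\ge n\zeta_3$, which is the right side of (5).

In case (ii), put $\zeta=e_3$ and $\beta=0$. In both cases,

$$\zeta\times J\zeta=\beta\tau_*,\qquad \zeta=e_3+O(k_\mu),\qquad \beta=O(k_\mu).$$

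*Step 2: Deviations from the reference.* Take any loop with $\langle TRe_3\rangle\ne0$. Let $e$ be the unit vector in that direction, and put $\gamma=R^Te$. The quantity to be bounded is $\langle T\gamma_3\rangle$. The pair $(\gamma,\omega)$ returns to its initial value, so the time derivative of any smooth function of it has mean zero.

Define

$$\delta=n-T,\quad x=\gamma-\zeta,\quad s=\zeta\cdot\omega,\quad y=\zeta\times\omega,\quad \rho=\sqrt{1+|\ell|^2},$$

$$Y=\frac{|y|}{\rho},\quad h=\frac{1-\beta s^2}{\rho^2},\quad E=|x|+Y+|h|+\delta,\quad D=\langle\delta+|x|^2\rangle .$$

Note that $\delta\ge0$, $E=O(1)$, $\tau=\tau_*+O(\delta)$ and $\omega=s\zeta+O(|y|)$. The equations of motion give

$$\dot x=y+x\times\omega,\qquad \dot\ell=\rho^2\big(h\tau_*+O(Y+\delta)\big),\qquad \dot\rho=\ell\cdot\tau/\rho=O(1).$$

Put $B=\zeta\times J^{-1}\tau_*$. Its norm is bounded below, since $(L_*,M_*)\neq0$. We have

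$$\dot y=\rho^2\big(hB+O(Y+\delta)\big),\qquad \dot s=O\big(\rho^2(|h|+Y+\delta)\big),$$

$$\frac{d}{dt}\frac{h}{\rho^2}=-\frac{2\beta s\dot s}{\rho^4}-\frac{4h\dot\rho}{\rho^3}=O\Big(\frac{|h|+Y+\delta}{\rho}\Big).$$

Consequently,

$$\frac{d}{dt}\frac{h\,B\cdot y}{\rho^2}=|B|^2h^2+O\big((Y+\delta)(|h|+Y+\delta)\big),$$

$$\frac{d}{dt}\frac{x\cdot y}{\rho^2}=Y^2+O\big(|x|(|h|+Y+\delta)\big).$$

Average these identities, and write $\|\cdot\|$ for the root mean square. By Cauchy–Schwarz, the first gives $\|h\|=O(\|Y\|+\|\delta\|)$. The second then gives $\|Y\|=O(\|x\|+\|\delta\|)$. Since $\delta^2\le n\delta$,

$$\langle E^2\rangle=O(D). \tag{8}$$

*Step 3: A weight that allows the spin to reverse.* Fix a smooth odd function $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Put

$$X=\chi(\gamma\cdot\ell/\rho),\qquad w=X/|\ell|,$$

with $w=0$ at $\ell=0$. On the support of $X$ we have $|\ell|\ge\rho/4$. Hence $w$ is smooth and $w=O(1/\rho)$. Since $\frac{d}{dt}(\gamma\cdot\ell)=\gamma\cdot\tau$, we also have $\dot X=O(1/\rho)$ and $\dot w=O(1)$.

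We claim that

$$\rho\dot X=O(E^2),\qquad ws=|J\zeta|^{-1}+O(E),\qquad \dot w=O(E). \tag{9}$$

Fix a small constant $\varepsilon_0$. Where $E>\varepsilon_0$, the claim follows from boundedness.

Where $E\le\varepsilon_0$, the number $\rho^{-2}=h+\beta s^2/\rho^2$ is small. Moreover, $\ell=sJ\zeta+O(\rho Y)$ and $\gamma=e_3+O(E+k_\mu)$. Thus $\gamma\cdot\ell/\rho$ is close to $\operatorname{sgn}s$, which gives $X=\operatorname{sgn}s$ and $\dot X=0$. Therefore

$$ws=|s|/|\ell|=|J\zeta|^{-1}+O(Y),\qquad |\dot w|=|\tau\cdot\ell|/|\ell|^3.$$

In case (i), $\tau_*\cdot J\zeta=0$, so $\dot w=O(Y+\delta)$. In case (ii), $\dot w=O(\rho^{-2})=O(h)$. This proves (9).

Averaging $\frac{d}{dt}(X|\ell|)=w\,\tau\cdot\ell+|\ell|\dot X$ now gives

$$\langle w\,\tau_*\cdot\ell\rangle=O(D). \tag{10}$$

We shall also use the following consequence of $|x|\le2$ and $T+\delta=n\ge1$:

$$\big\langle\delta+\tfrac12T|x|^2\big\rangle\ge\big\langle\tfrac12\delta+\tfrac18n|x|^2\big\rangle\ge D/8. \tag{11}$$

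*Step 4: Case (i).* Both $\tau_*$ and $J\tau_*$ are orthogonal to $\zeta$. Averaging $\frac{d}{dt}(\gamma\cdot\ell)=\tau_*\cdot x+O(\delta)$ gives

$$\tau_*\cdot\langle x\rangle=O(D).$$

Next put $u=J\tau_*\times\zeta$, so that $\zeta\times u=J\tau_*$. Then

$$u\cdot\dot x=-\tau_*\cdot\ell+s\,J\tau_*\cdot x+O(|x||y|).$$

By (9),

$$\frac{d}{dt}(w\,u\cdot x)=-w\,\tau_*\cdot\ell+|J\zeta|^{-1}J\tau_*\cdot x+O(E^2).$$

With (8) and (10), this gives

$$J\tau_*\cdot\langle x\rangle=O(D).$$

The vectors $\tau_*$ and $J\tau_*$ form a basis of $\zeta^\perp$. This basis is uniformly well conditioned, because $|\tau_*\times J\tau_*|\ge|L_*M_*|(J_y-J_x)$. The vector $e_\perp=e_3-\zeta_3\zeta$ lies in $\zeta^\perp$ and has norm $O(k_\mu)$. Hence $e_\perp\cdot\langle x\rangle=O(k_\mu D)$, and so $\langle T\,e_\perp\cdot x\rangle=O(k_\mu D)$.

Finally, $\gamma_3=\zeta_3(1-\frac12|x|^2)+e_\perp\cdot x$. By (11),

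$$\langle T\gamma_3\rangle=n\zeta_3-\zeta_3\big\langle\delta+\tfrac12T|x|^2\big\rangle+O(k_\mu D)\le n\zeta_3-\big(\tfrac18\zeta_3-O(k_\mu)\big)D .$$

For small $k_\mu$ this is at most $n\zeta_3$, which proves (5).

*Step 5: Case (ii).* Now $s=r$, $|J\zeta|=J_z$ and $|y|^2=p^2+q^2$. By (2) and (9),

$$\frac{d}{dt}(w^2\ell_1)=L_*w^2-\frac{J_z-J_y}{J_z}\,wq+O(E^2+\delta),$$

$$\frac{d}{dt}(w^2\ell_2)=M_*w^2+\frac{J_z-J_x}{J_z}\,wp+O(E^2+\delta).$$

Average these identities to find $\langle wq\rangle$ and $\langle wp\rangle$. Also, $J_z\langle wr\rangle=1+O(\sqrt D)$ by (8) and (9). Substitution in (10) yields

$$N_*+L_*M_*\,\frac{J_z^2(J_y-J_x)}{(J_z-J_x)(J_z-J_y)}\,\langle w^2\rangle=O\big(D+k_\mu\sqrt D\big).$$

The two terms on the left do not have opposite signs, and $|N_*|\ge k_\mu$. Hence $D\ge c'k_\mu$ for some $c'>0$. Since $\gamma_3=1-\frac12|x|^2$, (11) gives $\langle T\gamma_3\rangle\le n-c'k_\mu/8$. $\square$

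### D. A Spin-Up Maneuver

**Lemma 5.** Suppose that (2) is controllable and $N_*\neq0$. For every large $\Omega$, there is a maneuver from $(I,0)$ to $(I,\operatorname{sgn}(N_*)\Omega e_3)$ whose duration $t_\Omega$ satisfies, as $\Omega\to\infty$,

$$t_\Omega\sim\frac{J_z\Omega}{K|N_*|},\qquad \int_0^{t_\Omega}|TRe_3-nKe_3|\,dt=O(1).$$

*Proof.* Set all $f_i=K$, so that $\tau$ is constant, and integrate backward from the final state. Put

$$\tilde p=p+\frac{M}{(J_z-J_x)r},\qquad \tilde q=q-\frac{L}{(J_z-J_y)r},$$

$$W^2=J_x(J_z-J_x)\tilde p^2+J_y(J_z-J_y)\tilde q^2 .$$

Then $J_x\dot p=-(J_z-J_y)r\tilde q$ and $J_y\dot q=(J_z-J_x)r\tilde p$. These terms cancel in the derivative of $W^2$, so $|\dot W|\le C|\frac{d}{dt}r^{-1}|$ almost everywhere.

At the final state, $W=O(1/\Omega)$. As long as $r$ is monotone, it follows that

$$p,q=O(|r|^{-1}),\qquad J_z\dot r=N+O(r^{-2}).$$

The second estimate preserves monotonicity while $|r|\ge r_0$, for a large $r_0$ independent of $\Omega$. We therefore continue backward until $|r|=r_0$. This takes the stated time.

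Put $u=Re_3$ and $V=R\big(\ell-(M,-L,0)/r\big)$. Since $e_3\times(M,-L,0)=(L,M,0)$,

$$V=J_zru+O(|r|^{-1}),\qquad \dot V=Nu+O(r^{-2}).$$

Hence $\frac{d}{dt}(V/r)=O(|r|^{-3})$. Integrating up to the final state gives $u=e_3+O(r^{-2})$. This error has a bounded time integral, because $|\dot r|$ is bounded below.

The states at $|r|=r_0$ lie in a fixed compact set. By Lemma 2, they can be reached from $(I,0)$ in bounded time. $\square$

### E. Proof of the Upper Bounds in Theorem 4

Normalize $K=1$, and assume $J_x<J_y$.

*1) Proof that $\Lambda>4$.* Hold the two working rotors of sense $\sigma_j$ at full lift. The other three have sense $\sigma=-\sigma_j$ and linearly independent torque vectors. Varying their lifts near $2/3$ produces every torque in an open neighborhood $\mathcal N$ of some point $(u^0,0)$. On this neighborhood,

$$T=4+\sigma N/k_\mu .$$

Put $u(\theta)=u^0+\eta(1,1)\cos\nu\theta$, with $\eta>0$ so small that $(u(\theta),0)\in\mathcal N$. Let $\nu_0^2=(J_z-J_x)(J_z-J_y)/(J_xJ_y)$. For positive $\nu\ne\nu_0$, the system

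$$J_xz_1'+(J_z-J_y)z_2=u_1,\qquad J_yz_2'-(J_z-J_x)z_1=u_2$$

has a solution that is a constant plus a sinusoid of frequency $\nu$. It satisfies

$$\langle z_1z_2\rangle=-\frac{u^0_1u^0_2}{(J_z-J_x)(J_z-J_y)}+\frac{\eta^2}{2J_xJ_y(\nu^2-\nu_0^2)} .$$

Choose $\nu\ne1$ near $\nu_0$ so that $\bar N=(J_y-J_x)\langle z_1z_2\rangle$ has sign $\sigma$. There are then $2\pi/\nu$-periodic solutions of

$$\vartheta_2'+\vartheta_1=z_1,\qquad \vartheta_2-\vartheta_1'=z_2,\qquad J_z\varrho'=\bar N-(J_y-J_x)z_1z_2 .$$

For large $\Omega$ and $\theta=\Omega t$, define

$$\gamma_{1,2}=\Omega^{-2}\vartheta_{1,2},\qquad \gamma_3=\sqrt{1-\gamma_1^2-\gamma_2^2},\qquad r=\Omega+\Omega^{-3}\varrho,$$

$$p=(\dot\gamma_2+\gamma_1r)/\gamma_3,\qquad q=(\gamma_2r-\dot\gamma_1)/\gamma_3 .$$

This motion is periodic and satisfies $\dot\gamma=\gamma\times\omega$ exactly. Moreover, $(p,q)=\Omega^{-1}(z_1,z_2)+O(\Omega^{-5})$ in the $C^1$ norm with respect to $\theta$. The required torque $J\dot\omega+\omega\times J\omega$ is therefore

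$$(L,M)=u+O(\Omega^{-4}),\qquad N=\Omega^{-2}\bar N+O(\Omega^{-6}).$$

For large $\Omega$ this torque lies in $\mathcal N$, and

$$T\gamma_3=4+\frac{|\bar N|}{k_\mu\Omega^2}+O(\Omega^{-4})>4 .$$

Lemma 2 gives $\Lambda>4$.

*2) Proof that $\Lambda\ge5-Ck_\mu$.* We show that a spin of rate $\Omega$ can be removed in time $O(\Omega)$, with a constant independent of small $k_\mu$. The proof adds a correction to a weak Lyapunov function, in the manner of [13].

Put $\alpha_1=J_z/J_x-1$ and $\alpha_2=J_z/J_y-1$, so that $\alpha_1>\alpha_2>0$. Define

$$A=\sqrt{\alpha_1\ell_1^2+\alpha_2\ell_2^2},\qquad \Phi=2\sqrt{\alpha_1}\,|\ell|-A,\qquad \Psi=\frac{\ell_1\ell_2\ell_3(\alpha_1\ell_1^2-\alpha_2\ell_2^2)}{|\ell|^6}.$$

Free motion conserves $|\ell|$ and $A$, and $\Phi$ is comparable to $|\ell|$.

Let $P$ be the orthogonal projection onto the plane $\Pi$ of Appendix A. As $k_\mu\to0$, it tends to the projection $P_0$ onto $e_3^\perp$. After a short pulse that makes $A>0$, apply

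$$\tau=-cP\nabla\Phi .$$

This is admissible for a fixed small $c$, since $\nabla\Phi$ is bounded. The singular axis $A=0$ is not reached while $\ell\ne0$. Indeed, $\nabla A$ lies in $e_3^\perp$ and has norm at least $\sqrt{\alpha_2}$, so $\dot A>0$ when $A/|\ell|$ and $k_\mu$ are small.

Along this motion,

$$\dot\Phi=-c|P\nabla\Phi|^2,\qquad \dot\Psi=G(\ell/|\ell|)+O(|\ell|^{-2}),$$

where $G$, the derivative of $\Psi$ along free motion, is continuous on the unit sphere.

On that sphere, $|P_0\nabla\Phi|$ is bounded below near $\pm e_3$. Elsewhere it vanishes only where $\ell_i(2\sqrt{\alpha_1}-\alpha_i/A)=0$ for $i=1,2$. Since $\alpha_1\neq\alpha_2$, there are finitely many such points, and each has $\ell_1\ell_2=0$ and $A\ell_3\ne0$. At these points,

$$G=\ell_3^2(\alpha_1\ell_1^2-\alpha_2\ell_2^2)^2/J_z>0 .$$

Thus $c|P_0\nabla\Phi|^2+\varepsilon G$ has a positive lower bound for some small $\varepsilon>0$. For small $k_\mu$ and large $|\ell|$, the function $\Phi-\varepsilon\Psi$ therefore decreases at a rate bounded below. It follows that $\ell$ enters a fixed ball within time $C_1\Omega$, with $C_1$ independent of $k_\mu$.

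Perform the spin-up of Lemma 5, remove the spin as above, and close the loop by Lemma 2(i). Letting $\Omega\to\infty$ gives

$$\Lambda\ge5\,\frac{J_z/k_\mu-C_1}{J_z/k_\mu+C_1}\ge5-\frac{10C_1}{J_z}k_\mu .\qquad\square$$

### F. Proof of Sufficiency in Theorem 5

If $n_+=n_-$, Lemma 4 and Theorem 1 apply. Otherwise, put $A=nK/m_a-g>0$, and first bring the attitude state to $(I,0)$. Lemma 4 gives $\Lambda>0$, so the horizontal part of Lemma 3 is available.

Let $t=t_\Omega$ be large. From initial velocity $v$, the spin-up of Lemma 5 changes the velocity by $Ate_3+O(1)$ and the position by $tv+\frac12At^2e_3+O(t)$. Precede it by a loop of bounded duration that cancels its horizontal velocity increment, and call the combination $\mathcal M$. From zero horizontal velocity, $\mathcal M$ ends with zero horizontal velocity and has horizontal displacement $O(t)$.

Now perform four stages:

1. By Lemma 3, move horizontally to rest at the point from which $\mathcal M$ ends at $\xi_1=\xi_2=0$. This takes time $O(\sqrt t)$, and it leaves $v_3=O(\sqrt t)$ and $\xi_3=O(t)$.
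2. Set $f=0$ for a time $s_1\ge0$.
3. Perform $\mathcal M$.
4. Set $f=0$ for a time $s_2\ge0$.

In the last stage the vehicle stays level, with $p=q=0$. The final horizontal position and velocity vanish for all $s_1$ and $s_2$. The final vertical velocity vanishes when $s_1+s_2$ equals a certain number $At/g+O(\sqrt t)$.

On this segment of choices, the final altitude is continuous. At the two endpoints it equals

$$\pm\Big(\frac A2+\frac{A^2}{2g}\Big)t^2+O(t^{3/2}),$$

with the plus sign at $s_1=0$ and the minus sign at $s_2=0$. For large $t$, some choice therefore gives zero altitude. $\square$
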